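\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eloss}{\Psi}

\title{A short proof of the optimality of planar Laplace noise\\
on continuous regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user of a location-based service can protect her position by reporting it with
added random noise. ElSalamouny and Gambs proved that, among the noise functions
providing $\epsilon$-geo-indistinguishability on a region of non-zero area, the
planar Laplace function minimizes the expectation of every increasing loss. Most of
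their proof goes into replacing an arbitrary noise function by a circular and
continuous one. We give a short, self-contained proof that needs no such
replacement. We write the privacy constraint for two small disks centered on a
common ray from the origin, and integrate it. This shows directly that the noise
magnitude exceeds $t$ with probability at least $(1+\epsilon t)e^{-\epsilon t}$,
the value attained by Laplace noise. The proof covers all noise distributions and
all measurable regions of positive area, and it works for any norm in any dimension.
\end{abstract}

\section{Introduction}

A location-based service (LBS) needs to know roughly where its user is, while the
user may not want it to know exactly. A common compromise is to report the true
position plus a random vector. Andr\'es et al.~\cite{ABCP} formalized the protection
expected from such a report as $\epsilon$-geo-indistinguishability: moving the user
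by a distance $d$ may change the probability of an observation by a factor of at
most $e^{\epsilon d}$. They achieved it with planar Laplace noise, whose density at
$v$ is proportional to $e^{-\epsilon|v|}$.

Since noise degrades the service, one would like to know whether a different noise
gives the same protection at a lower cost. The main theorem of ElSalamouny and Gambs
\cite[Theorem~9]{EG18} says that none does, whatever the region of non-zero area and
whatever the increasing loss function.

Their proof passes through a general theory of noise functions. The privacy
constraint is transferred from the distribution to its density, where it holds only
outside a null set. The density is then repaired on that set and averaged over
rotations, and the average is shown to be private and continuous. Only then is it
compared with the Laplace density. Our objective is to reach the same conclusion
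without these steps.

\paragraph{Main contributions.}
\begin{itemize}
\item We obtain the sharp lower bound on the tail of the noise magnitude by
integrating one inequality between the probabilities of two disks
(Theorem~\ref{thm:tail}).
\item We deduce the optimality theorem of \cite{EG18} at full strength
(Theorem~\ref{thm:opt}). Beyond basic properties of Lebesgue measure, the only tools
are polar coordinates and Tonelli's theorem. No result from the privacy literature
is assumed.
\item We cover measurable regions of positive area that contain no disk. Since
rotations play no role, we also cover arbitrary norms on $\R^n$.
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} discusses earlier proofs and the ideas that we borrow, and
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:noise} proves the
tail bound. Section~\ref{sec:opt} derives optimality from it, compares the argument
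with the original one and extends it to other norms. Section~\ref{sec:conclusion}
concludes.

\section{Related work}\label{sec:related}

The closest work is \cite{EG18}, which builds on the framework of \cite{EG16} and
contains the only earlier proof of the full statement that we know of. Before it,
Koufogiannis, Han and Pappas \cite[Theorem~8]{KHP} showed that the density
proportional to $e^{-\epsilon|v|}$ is optimal on the whole of $\R^n$ for the squared
error. They use duality for an infinite-dimensional linear program, with a dual
solution obtained from a differential equation that depends on this loss.

For real-valued noise, Awan and Ramasethu \cite[Theorem~16]{AR} proved that
log-concave canonical noise distributions, which include the Laplace distribution,
have stochastically smallest magnitude under the corresponding privacy constraints.
Like them, we compare tails first and losses afterwards. Fernandes, McIver and
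Morgan~\cite{FMM} proved a Bayesian optimality property of the one-dimensional
Laplace mechanism by discrete approximation. Under standard differential privacy,
all shifts up to a fixed length share one bound, and the optimal noise is instead a
staircase. This was shown by Geng and Viswanath~\cite{GV} on the line and by
Kulesza, Suresh and Wang~\cite{KSW} for arbitrary norms.

The individual ingredients of our proof are known. Cutting a long translation into
short ones is the argument of \cite[Theorem~6]{EG18}. The fact that all short
vectors are differences of points of a set of positive area is Steinhaus's
theorem~\cite{Ste}, for which we include Stromberg's proof~\cite{Str}. Probabilities
of small disks appear in \cite[Theorem~2]{EG18}, and the observation that a private
radial density decays no faster than the Laplace one drives \cite[Theorem~9]{EG18}.
Our integration is the classical way of deriving stochastic order from a monotone
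likelihood ratio (see \cite[Section~1.C]{SS}). Our contribution is to apply it ray
by ray to disks of a fixed radius, which makes the reduction to circular continuous
functions unnecessary.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\epsilon>0$ is fixed. We identify points and vectors of $\R^2$, and
write $\lambda$ for Lebesgue measure and $B_\delta(v)$ for the closed disk with
center $v$ and radius $\delta$. A \emph{region of non-zero area} is any measurable
set $\calx\subseteq\R^2$ with $0<\lambda(\calx)\le\infty$.

\subsection{Symmetric mechanisms and privacy}

A \emph{noise distribution} is a Borel probability measure $\calp$ on $\R^2$. Its
density, if there is one, is called its \emph{noise function}. The associated
\emph{symmetric mechanism} draws $Z$ from $\calp$ and reports $i+Z$ for a user
located at $i$. The name, taken from \cite{EG16}, does not imply any symmetry of
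$\calp$.

\begin{definition}[$\epsilon$-geo-indistinguishability \cite{ABCP}]
A noise distribution, and its noise function if it has one, satisfies
$\epsilon$-geo-indistinguishability on $\calx$ if
\[
\Pr(i+Z\in S)\le e^{\epsilon|i-j|}\Pr(j+Z\in S)
\]
for all $i,j\in\calx$ and all Borel sets $S\subseteq\R^2$.
\end{definition}

With $S=V+i$ and $u=i-j$, the definition says exactly that
\begin{equation}\label{eq:shift}
\calp(V)\le e^{\epsilon|u|}\,\calp(V+u)\quad\text{for all Borel }V,
\end{equation}
whenever $u$ is a difference of two points of $\calx$.

\subsection{Loss functions and the expected loss}

A \emph{loss function} is a map $\loss:[0,\infty)\to[0,\infty)$. We call it
\emph{increasing} if $\loss(r)\le\loss(s)$ whenever $r\le s$; it need not be
continuous or bounded. The \emph{expected loss} of $\calp$ is
$\eloss(\calp,\loss)=\E[\loss(|Z|)]\in[0,\infty]$.

\subsection{Planar Laplace noise}

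The \emph{planar Laplace function} is
\[
\calf_\epsilon(v)=\frac{\epsilon^2}{2\pi}\,e^{-\epsilon|v|}.
\]
If $Y$ has this density, then $|Y|$ has density $\epsilon^2se^{-\epsilon s}$ on
$[0,\infty)$. Thus for $t\ge0$,
\begin{equation}\label{eq:laplace}
\Pr(|Y|>t)=\int_t^\infty\!\epsilon^2se^{-\epsilon s}\,ds
=(1+\epsilon t)e^{-\epsilon t}.
\end{equation}

\section{Noise distributions on continuous regions}\label{sec:noise}

We first remove the region from the problem.

\begin{proposition}[Privacy under all translations]\label{prop:shift}
If $\calp$ satisfies $\epsilon$-geo-indistinguishability on a region $\calx$ of
non-zero area, then \eqref{eq:shift} holds for every $u\in\R^2$.
\end{proposition}

\begin{proof}
Every sufficiently short vector $w$ is a difference of two points of $\calx$.
Indeed, choose a compact $C\subseteq\calx$ with $\lambda(C)>0$ and an open
$O\supseteq C$ with $\lambda(O)<2\lambda(C)$. By compactness, $C+w\subseteq O$ for
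all sufficiently short $w$. The sets $C$ and $C+w$ must then meet, since $O$ is too
small to contain them disjointly.

Given any $u$, Inequality~\eqref{eq:shift} therefore holds for the vector $u/k$ when
the integer $k$ is large enough. Applying it $k$ times gives \eqref{eq:shift}
for~$u$.
\end{proof}

The next theorem is the core of the argument.

\begin{theorem}[Tail of a private noise distribution]\label{thm:tail}
Let $\calp$ satisfy $\epsilon$-geo-indistinguishability on a region of non-zero
area, and let $Z$ be drawn from $\calp$. Then for every $t\ge0$,
\[
\Pr(|Z|>t)\ge(1+\epsilon t)e^{-\epsilon t}.
\]
\end{theorem}

\begin{proof}
Fix $\delta>0$ and put $a=t+\delta$. Let $U$ be uniform on $B_\delta(0)$ and
independent of $Z$. By Tonelli's theorem, the function
\[
h(v)=\calp(B_\delta(v))/(\pi\delta^2)
\]
is a Borel density of $Z+U$. For every unit vector $\theta$ and all $0\le r\le s$,
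the disk $B_\delta(s\theta)$ is the translate of $B_\delta(r\theta)$ by a vector of
length $s-r$. Proposition~\ref{prop:shift} therefore gives
\begin{equation}\label{eq:ray}
h(r\theta)\,e^{-\epsilon s}\le e^{-\epsilon r}\,h(s\theta).
\end{equation}
With $d\theta$ denoting arc length on the unit circle, let
\begin{align*}
p&=\int\!\!\int_a^\infty h(s\theta)\,s\,ds\,d\theta=\Pr(|Z+U|>a),\\
q&=\int_a^\infty\epsilon^2se^{-\epsilon s}\,ds=(1+\epsilon a)e^{-\epsilon a}.
\end{align*}
The same integrals taken over $[0,a]$ equal $1-p$ and $1-q$. Multiply \eqref{eq:ray}
by $\epsilon^2rs$ and integrate over $0\le r\le a$, over $s>a$ and over $\theta$.
Both sides factor, and we get
\[
(1-p)\,q\le(1-q)\,p,
\]
that is, $q\le p$. Since $|Z+U|>a$ implies $|Z|>t$,
\[
\Pr(|Z|>t)\ge p\ge q=(1+\epsilon a)e^{-\epsilon a}.
\]
Now let $\delta\to0$, so that $a\to t$.
\end{proof}

The disks are needed for the following reason. A density of $\calp$ is determined
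only almost everywhere, and the pairs of points on a common ray from the origin form
a null set of pairs. In contrast, $h$ is defined at every point, and \eqref{eq:ray}
is itself an instance of the privacy constraint. We never need $h$ to converge as
$\delta\to0$, because the limit is taken only in the explicit number~$q$.

\section{Optimal noise function for
\texorpdfstring{$\epsilon$}{epsilon}-geo-indistinguishability}\label{sec:opt}

We can now prove the theorem of ElSalamouny and Gambs. Their statement is the
following one for distributions $\calp$ given by a noise function.

\begin{theorem}[Optimality of planar Laplace noise]\label{thm:opt}
Let $\calx$ be a region of non-zero area, let $\loss$ be an increasing loss
function, and let $\calp_\epsilon$ be the distribution with density
$\calf_\epsilon$. Then $\calp_\epsilon$ satisfies
$\epsilon$-geo-indistinguishability on $\calx$, and
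\[
\eloss(\calp_\epsilon,\loss)\le\eloss(\calp,\loss)
\]
for every noise distribution $\calp$ that also does.
\end{theorem}

\begin{proof}
The triangle inequality gives
$\calf_\epsilon(v)\le e^{\epsilon|u|}\calf_\epsilon(v+u)$. Integrating over $v\in V$
shows that $\calp_\epsilon$ satisfies \eqref{eq:shift} for all $u$.

Draw $Y$ from $\calp_\epsilon$ and $Z$ from $\calp$, and let $y\ge0$. If the set
$\{r:\loss(r)>y\}$ is not empty, it is $(t,\infty)$ or $[t,\infty)$ for some
$t\ge0$. Since $\Pr(|Y|=t)=0$, Equation~\eqref{eq:laplace} and
Theorem~\ref{thm:tail} yield
\begin{align*}
\Pr(\loss(|Y|)>y)&=\Pr(|Y|>t)\\
&\le\Pr(|Z|>t)\le\Pr(\loss(|Z|)>y).
\end{align*}
If the set is empty, the first and last probabilities are both zero. Integrating
over $y\ge0$ gives $\E[\loss(|Y|)]\le\E[\loss(|Z|)]$.
\end{proof}

\subsection{Comparison to the original proof}

The proof in \cite{EG18} passes from $\calx$ to the plane by the same subdivision as
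Proposition~\ref{prop:shift}. It also uses the following steps, numbered as in that
paper.
\begin{enumerate}
\item The Radon--Nikodym and Lebesgue differentiation theorems give the privacy
constraint for the density outside a null set (Theorem~2).
\item An extension by an infimum makes this constraint hold everywhere (Theorem~3).
\item The rotational average of the density is shown to keep both the privacy and
the expected loss (Theorems~5 and~7). The verification refers to the proofs of
Theorems~15 and~23 of \cite{EG16}.
\item This average is shown to be bounded and continuous (Proposition~1).
\item The intermediate value theorem provides a radius at which it crosses the
Laplace function, and the losses are compared on each side of that radius
(Theorem~9).
\end{enumerate}
Here, the definition of $h$ takes the place of steps 1 and 2. Steps 3 and 4
disappear: the direction $\theta$ is only a variable of integration, so there is no
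new noise function whose privacy or continuity must be checked. Step 5 is replaced
by the integration of \eqref{eq:ray}, which works at every radius, and the passage
from tails to expectations.

The proof of \cite[Proposition~1]{EG18} also takes a region of non-zero area to
contain a disk. For such regions the compact set $C$ and the open set $O$ in
Proposition~\ref{prop:shift} are not needed. We use them only to cover regions with
empty interior as well.

\subsection{Other norms and dimensions}

Let $|\cdot|$ now be any norm on $\R^n$, used both for privacy and for the loss, and
let $\calx$ have positive volume. Theorem~\ref{thm:opt} remains true for the density
proportional to $e^{-\epsilon|v|}$, which is the $K$-norm noise of Hardt and
Talwar~\cite{HT}.

To see this, recall that in polar coordinates Lebesgue measure is
$r^{n-1}\,dr\,d\sigma(\theta)$, where $\sigma$ is the measure on the unit sphere of
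the norm given by
\[
\sigma(A)=n\,\lambda\{r\theta:0<r\le1,\ \theta\in A\}.
\]
Hence $|Y|$ has density $\epsilon^ns^{n-1}e^{-\epsilon s}/(n-1)!$. In the proof of
Theorem~\ref{thm:tail}, replace the disks by balls of the norm and $\pi\delta^2$ by
their volume, and multiply \eqref{eq:ray} by $\epsilon^n(rs)^{n-1}/(n-1)!$. The same
integration gives $\Pr(|Z|>t)\ge\Pr(|Y|>t)$. The proofs of
Proposition~\ref{prop:shift} and Theorem~\ref{thm:opt} are otherwise unchanged.

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimality of planar Laplace noise follows from the privacy
constraints between equal disks centered on a common ray. Integrating these
constraints bounds the tail of the noise magnitude, and with it every increasing
loss, without any study of the regularity or symmetry of noise functions.

Like the original theorem, the result concerns symmetric mechanisms only. We have
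not revisited the results of \cite{EG18} on general distinguishability functions,
where $\epsilon d$ is replaced by $\ell(d)$. Our integration relies on the
factorization $e^{\epsilon(s-r)}=e^{\epsilon s}e^{-\epsilon r}$, and we leave open
whether a similarly direct argument exists for nonlinear $\ell$.

\end{document}
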